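# How Far Learning Rate Warmup Can Accelerate Gradient Descent, Even with Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) showed that a loss-adaptive warmup accelerates gradient descent (GD) on convex functions satisfying $\|\nabla^2 f\|\le K_0+K_\rho(f-f^\star)^\rho$. We prove that, for every $\rho>0$, no schedule that rises and then falls improves their guarantee by more than a constant factor, even if it is tuned with full knowledge of the objective. The hard functions are convex, have constant dimension, and are fixed before the schedule is chosen. We also determine the complexity of tuned non-increasing schedules, and hence the worst-case benefit of warmup. The construction extends to repeated warmup. For $\rho>1$, we find, up to a constant factor, the number of warmup–decay cycles needed to make the complexity independent of the initial loss. For ordinary $L$-smooth convex functions, we show that $k\le T^{1-\alpha}$ cycles leave error $\Omega(\alpha^2LD^2/(kT))$ after $T$ steps from initial distance $D$.

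## 1 Introduction

Consider the problem $\min_{w\in\mathbb R^d}f(w)$ and the iteration
$$w_{t+1}=w_t-\eta_t\nabla f(w_t).$$
In neural network training, the learning rate $\eta_t$ usually rises during a warmup phase and then decays [1]. Liu et al. [2] explain the first phase by a smoothness condition in which curvature falls with the loss. For convex objectives with initial gap $\Delta$ and initial distance $D$, their warmup reaches error $\epsilon$ in
$$O\Big(\frac{K_0D^2}{\epsilon}+K_\rho D^2\max\{\epsilon^{\rho-1},\Delta^{\rho-1}\}\Big)$$
steps. Their guarantee for a constant learning rate is $O((K_0+K_\rho\Delta^\rho)D^2/\epsilon)$.

In practice, schedules are tuned to the objective. This raises two questions. Can a better tuned warmup improve the first bound? Does warmup still help when its non-increasing competitor is also tuned?

Lower bounds that choose the function after the schedule answer neither question, and the order of the choices matters. For example, a tuned non-increasing schedule solves the river-valley example of [2] in two steps (Example 1). We answer both questions with functions that defeat all schedules of a given shape at once.

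Our contributions are the following.

1. **Both convex guarantees of [2] are optimal under arbitrary tuning, for every $\rho$** (Theorem 2). With $\ell(s)=K_0+K_\rho s^\rho$, warmup improves the worst-case complexity by a factor of order exactly $\min\{\ell(\Delta)/\ell(\epsilon),\,\Delta/\epsilon\}$. One function exhibits this gain against every non-increasing schedule. We also extend the stationarity lower bound of [2] from $\rho=1$ to all $\rho$, which was left open there (Corollary 1).

2. **Going further requires many warmups.** For $\rho>1$, the complexity grows like $\Delta^{\rho-1}$ until the number of cycles reaches order $K_0^{1-1/\rho}K_\rho^{1/\rho}D^2$. With that many cycles, it is bounded independently of $\Delta$ (Theorem 3). Under ordinary smoothness, a rate $T^{-1-a}$ with $0<a<1$ requires $\Omega(T^a)$ cycles (Theorem 4).

## 2 Related Work

**Warmup and generalized smoothness.** Zhang et al. [3] proved a lower bound for constant learning rates using two functions: a steep one that forces a small step, and a flat one that makes small steps slow. Under loss-dependent smoothness with $\rho=1$, Alimisis et al. [4] use this argument for constant rates. Liu et al. [2, Theorem 3] treat non-increasing sequences, using nonconvex functions. In each case, the function depends on the schedule. Lobanov [5] obtains faster rates for $\rho=1$ with momentum, which lies outside our model.

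**Acceleration by stepsizes.** On convex quadratics, Chebyshev steps accelerate GD [6], and in exact arithmetic they may be sorted into a monotone schedule. On smooth convex functions, the oscillating silver schedule attains error $O(T^{-\log_2(1+\sqrt2)})$ [7], and further schedules follow by concatenation [8, 9]. Lower bounds starting with [10] led to a proof that this rate is optimal for the last iterate of predetermined schedules [11]. These bounds do not transfer to adaptive schedules, which can be faster [12].

**Lower bounds valid under tuning.** To our knowledge, the strongest earlier bounds that cover schedules tuned to the objective are those for all linear-span methods. They are $\Omega(D\sqrt{K_0/\epsilon})$ [13, 14] and, for $\rho=1$, $\widetilde\Omega(D\sqrt{K_1})$ [5]. For warmup–decay schedules, we obtain the squares of these quantities. Our construction borrows the maximum of staggered coordinates from [13], its local smoothing from [15], and randomized smoothing as in [16]. The new ingredient is a convex mechanism that halts progress during any sustained run of long steps.

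## 3 Tuned Schedules under Generalized Smoothness

### 3.1 The Function Class and the Schedules

Fix $K_0>0$, $K_\rho\ge0$ and $\rho>0$. Write $\ell(s)=K_0+K_\rho s^\rho$ and $\Delta_t=f(w_t)-f^\star$. The constants $c,C>0$ are absolute. The constants $c_\rho,C_\rho>0$, and those hidden in asymptotic notation, depend only on $\rho$.

**Definition 1.** The class $\mathcal F(D,\Delta)$ consists of the pairs $(f,w_0)$, in any dimension, such that $f$ is convex and $C^2$,
$$\|\nabla^2f(w)\|\le\ell(f(w)-f^\star)\quad\text{for all }w,$$
$\Delta_0\le\Delta$, and some minimizer $w^\star$ satisfies $\|w_0-w^\star\|\le D$.

**Definition 2.** A schedule is a sequence of nonnegative learning rates. It has *at most $k$ cycles* if, for every $a\ge0$, the set $\{t:\eta_t>a\}$ is a union of at most $k$ intervals of integers. We write $\mathcal C_k$ for these schedules and $\mathcal C_\downarrow\subset\mathcal C_1$ for the non-increasing ones.

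Thus $\mathcal C_1$ contains every warmup followed by any plateau and any decay. Concatenations of $k$ such pieces lie in $\mathcal C_k$. The *tuned complexity* is
$$\mathcal T_k=\sup_{(f,w_0)\in\mathcal F(D,\Delta)}\ \inf_{\eta\in\mathcal C_k}\ \inf\{t:\Delta_t\le\epsilon\},$$
and $\mathcal T_\downarrow$ is defined in the same way with $\mathcal C_\downarrow$. Since the schedule is chosen after the function, a lower bound on $\mathcal T_k$ covers every adaptive or randomized rule whose realized steps have at most $k$ cycles. Steps may be arbitrarily large, and the loss may increase along the way.

**Example 1.** The river valley in [2, Example 4] is $h(x)+K_1y^2/2$. Here $h$ is even, $h'(x)=K_1x$ on $[0,K_1^{-1/2}]$, and $h'(x)=\sqrt{K_1}\exp(\sqrt{K_1}x-1)$ for larger $x$. In particular, $h'(x)/x\ge K_1$. The step $\eta_0=1/K_1$ sets $y$ to zero. If $x_1\neq0$, the step $\eta_1=x_1/h'(x_1)\le\eta_0$ then sets $x$ to zero. So this example does not separate warmup from tuned non-increasing schedules.

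### 3.2 A Property of the Class

The parameters $D$ and $\Delta$ are linked through
$$R(s)=\int_0^s\frac{du}{\sqrt{2\Lambda(u)}},\qquad\Lambda(u)=\int_0^u\ell(z)\,dz.$$

**Lemma 1.** *Every $f$ in Definition 1 satisfies $\|w-w^\star\|\ge R(f(w)-f^\star)$ for all $w$. Moreover, $R(s)^2\ge2s/\ell(s)$.*

An initial gap of $\Delta$ is therefore possible only if $D\ge R(\Delta)$. Theorem 2 assumes this condition with an absolute constant to spare.

## 4 Theory of GD with Warmup

### 4.1 Upper Bounds

The two schedules of [2] are $\eta_t=g(\Delta_t)$ and $\eta_t=g(\Delta_0)$, where
$$g(s)=\frac{1}{8\sqrt2+8}\min\Big\{\frac1{K_0},\frac1{3^\rho K_\rho s^\rho}\Big\}.$$

**Proposition 1** ([2, Theorem 2]). *On $\mathcal F(D,\Delta)$, the first schedule is non-decreasing and reaches error $\epsilon$ within $O(K_0D^2/\epsilon+K_\rho D^2\max\{\epsilon^{\rho-1},\Delta^{\rho-1}\})$ steps. The second does so within $O(\ell(\Delta)D^2/\epsilon)$ steps.*

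A short proof is included in Appendix B.1.

### 4.2 Lower Bounds

All our lower bounds come from one construction. The integer $q$ serves only to widen the range of $k$, and can be taken to be $1$ on a first reading.

**Theorem 1.** *There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $0<\epsilon\le s$, let $k,q\ge1$ be integers, and put $M=\ell(s)D^2/s$. Suppose that*
$$D\ge C\sqrt{qk}\,R(s),\qquad M\ge C(qk)^{2+1/q}.\tag{1}$$
*Then a single instance in $\mathcal F(D,500s)$, of dimension $O(qk)$, satisfies both statements below.*

*(a) Suppose $\{t:\eta_t>6400/\ell(s)\}$ is a union of at most $k$ intervals, as it is for every $\eta\in\mathcal C_k$. Then*
$$\Delta_t>s\quad\text{and}\quad\|\nabla f(w_t)\|>s/D\qquad\text{for all }t\le\frac{c\,\ell(s)D^2}{qk\,s}.$$

*(b) Every non-increasing schedule has $\Delta_t>\epsilon$ for all $t\le c\,\ell(s)D^2/(qk\,\epsilon)$.*

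The proof is in Appendix B.2. The function has a long, gentle slope, on which short steps are slow. Attached to the slope are two-dimensional *springs*. Each spring is held against a wall near a $60^\circ$ corner, and is released when the descent passes a prescribed level. Long steps then throw the spring between the two walls with growing amplitude, until it dominates the objective and the descent stops.

A tuned schedule could release a spring gently by landing inside its narrow release window. We therefore use pairs of springs with adjacent windows. During a run of long steps, at least one spring of each pair is released abruptly, unless another spring is already unstable. The walls are one-sided and vanish at low loss, which keeps the function in the class for every $\rho$.

**Theorem 2.** *If $\Delta\ge500\epsilon$ and $D\ge CR(\Delta)$, then*
$$\mathcal T_1=\Theta\Big(\frac{K_0D^2}{\epsilon}+K_\rho D^2\max\{\epsilon^{\rho-1},\Delta^{\rho-1}\}\Big),\qquad
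\mathcal T_\downarrow=\Theta\Big(\frac{\ell(\Delta)D^2}{\epsilon}\Big).$$
*The lower bounds hold in constant dimension. Moreover, there is one instance on which every non-increasing schedule is slower than the warmup $\eta_t=g(\Delta_t)$ by a factor $\Omega(\min\{\ell(\Delta)/\ell(\epsilon),\Delta/\epsilon\})$.*

So the benefit of warmup survives tuning of the competitor. On the other hand, no choice of warmup length, peak rate or decay improves the worst-case order obtained in [2].

**Corollary 1.** *Let $0<\delta\le c\Delta/R(\Delta)$. There is a convex $(\rho,K_0,K_\rho)$-smooth function in constant dimension, with $\Delta_0\le\Delta$, on which every schedule in $\mathcal C_1$ needs*
$$\Omega\big((K_0\Delta+K_\rho\Delta^{\rho+1})/\delta^2\big)$$
*steps to reach $\|\nabla f(w_t)\|\le\delta$.*

This matches the constant-rate upper bound in [2, Theorem 1]. Hence, when only the initial gap is bounded, warmup does not improve the worst-case order for finding stationary points, even on convex functions.

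## 5 Theory of Repeated Warmup

### 5.1 Superlinear Curvature Growth

For $\rho>1$, Theorem 2 shows that a single warmup pays a polynomial price for poor initialization. We now determine how many cycles remove this price.

**Theorem 3.** *Let $\rho>1$ and $K_\rho>0$. Put $\Delta_*=(K_0/K_\rho)^{1/\rho}$ and $k_*=K_0D^2/\Delta_*$, and fix $0<\epsilon\le\Delta_*$.*

*(a) If $1\le k\le c_\rho k_*$, then $\mathcal T_k=\Omega(K_\rho D^2\Delta^{\rho-1}/k)$ for all sufficiently large $\Delta$.*

*(b) If $k\ge k_*+1$, then $\mathcal T_k\le5K_0D^2/\epsilon$ for every $\Delta$.*

Part (b) uses the classical normalized gradient method [14, Section 3.2], which reaches loss $\Delta_*$ within $k_*$ steps. Part (a) shows that any rule with a guarantee independent of $\Delta$ must, on some instance, use a number of cycles of this same order.

### 5.2 Standard Smoothness

The construction also gives a new bound when $K_\rho=0$ and $K_0=L$.

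**Theorem 4.** *Let $0<\alpha<1$ and $1\le k\le T^{1-\alpha}$. There is a convex $L$-smooth function in dimension $O(k/\alpha)$, with $\|w_0-w^\star\|\le D$, on which every $\eta\in\mathcal C_k$ satisfies*
$$\min_{t\le T}\Delta_t\ge\frac{c\,\alpha^2LD^2}{kT}.$$
*Conversely, let $\beta=\log_2(1+\sqrt2)-1\approx0.27$. One predetermined schedule in $\mathcal C_k$ attains $\min_{t\le T}\Delta_t\le4LD^2/(k^\beta T)$ on every convex $L$-smooth function with $\|w_0-w^\star\|\le D$.*

In particular, the acceleration that monotone schedules achieve on quadratics fails on a single smooth convex function of constant dimension. The converse statement is a direct application of the concatenation theorem of [8]. It shows that a polynomial dependence on $k$ is necessary.

## 6 Conclusion

For convex $(\rho,K_0,K_\rho)$-smooth objectives, the loss-adaptive warmup of [2] has optimal worst-case order among all warmup–decay schedules, however they are tuned. Improving that order by stepsizes alone requires a growing number of cycles. Our results concern GD with nonnegative steps and no momentum, and we have not optimized the constants. Under standard smoothness, the gain from $k$ cycles lies between orders $k^{0.27}$ and $k$, and its exact order remains open.

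## A Proofs for Section 3

**Proof of Lemma 1.** For a unit vector $u$ and $t\ge0$, let $\varphi(t)=f(w^\star+tu)-f^\star$. Then $\varphi(0)=\varphi'(0)=0$, $\varphi'\ge0$ and $\varphi''\le\ell(\varphi)$. Multiplying the last inequality by $2\varphi'$ and integrating gives $(\varphi')^2\le2\Lambda(\varphi)$. So $(R\circ\varphi)'\le1$ wherever $\varphi>0$, and $R(\varphi(t))\le t$. The second claim follows from $\Lambda(z)\le z\ell(s)$ for $z\le s$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

Let $g_t=\nabla f(w_t)\ne0$ and $\varphi(r)=f(w_t-rg_t)$. The set $\{r\ge0:\varphi(r)\le\varphi(0)\}$ is a nontrivial interval, on which $\varphi''\le\ell(\Delta_t)\|g_t\|^2$. Since $\varphi'(0)=-\|g_t\|^2$, this interval contains $[0,2/\ell(\Delta_t)]$. Evaluating at $r=1/\ell(\Delta_t)$ gives $\|g_t\|^2\le2\Delta_t\ell(\Delta_t)$. Together with convexity, this shows that any $\eta_t\le1/(2\ell(\Delta_t))$ satisfies
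$$\Delta_{t+1}\le\Delta_t,\qquad\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\eta_t\Delta_t.\tag{2}$$
We have $c_\rho/\ell\le g\le1/(2\ell)$, so (2) applies to both schedules, and $\sum_t\eta_t\Delta_t\le D^2$. Both bounds follow, the first because $\ell(z)/z\le K_0/\epsilon+K_\rho\max\{\epsilon^{\rho-1},\Delta^{\rho-1}\}$ on $[\epsilon,\Delta]$. ∎

### B.2 Proof of Theorem 1

#### Step 1: Smooth building blocks

Define $\psi$ by $\psi=0$ on $(-\infty,0]$, $\psi'(t)=3t^2-2t^3$ on $[0,1]$, and $\psi'=1$ on $[1,\infty)$. It is convex and $C^2$, with
$$\psi''\le\tfrac32,\qquad\psi(1)=\tfrac12,\qquad t-\tfrac12\le\psi(t)\le\max\{t,0\}.$$
For $a>0$, put $\psi_a(t)=a\psi(t/a)$.

**Lemma 2.** *For $a>0$ and any $n$, there is a convex $C^2$ function $S_a:\mathbb R^n\to\mathbb R$ whose gradient is a probability vector, such that*
$$\max_iz_i\le S_a(z)\le\max_iz_i+a/2,\qquad\|\nabla^2S_a\|\le7/a.$$
*If $z_i\le\max_jz_j-a$, then $\partial_iS_a(z)=0$. If this holds for all indices but one, then $S_a(z)=\max_jz_j$.*

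*Proof.* Let $S_a(z)=\mathbb E\max_i(z_i+a\xi_i)$, where the $\xi_i$ are independent with density $\varpi(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The maximizing index $I$ is almost surely unique, and $\partial_iS_a=\mathbb P(I=i)$. Since $|\xi_i|\le\frac12$ and $\mathbb E\xi_i=0$, this gives all claims except those about second derivatives.

The gradient is the convolution of a bounded function with a compactly supported $C^1$ density, so it is $C^1$. For a unit vector $u$,
$$u^\top\nabla^2S_a\,u=-\frac1a\,\mathbb E\Big[u_I\sum_iu_i\frac{\varpi'(\xi_i)}{\varpi(\xi_i)}\Big].$$
The ratios are independent and centered, with variance $4\pi^2$. By Cauchy–Schwarz, the expression is at most $2\pi/a$. ∎

We say that an argument of $S_a$ has *no weight* if the corresponding partial derivative is zero.

**Lemma 3.** *For $a>0$, there is a convex $C^2$ function $\Phi_a$ on $\mathbb R$, vanishing on $(-\infty,0]$, such that*
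$$0\le\Phi_a'\le a,\qquad\Phi_a(3)>a,\qquad\Phi_a'(3)\ge a/2,\qquad\max\{\Phi_a',\Phi_a''\}\le7R(a)^2\ell(\Phi_a).$$

*Proof.* Let $\chi:[0,\infty)\to[0,\infty)$ be the inverse of the increasing concave function $z\mapsto z/a+R(z)/R(a)$. Then $\chi(2)=a$. Since $R''=-\ell\,(R')^3$,
$$\chi'=\Big(\frac1a+\frac{R'(\chi)}{R(a)}\Big)^{-1}\le a,\qquad
0\le\chi''=\frac{\ell(\chi)\,(\chi'R'(\chi))^3}{R(a)}\le R(a)^2\ell(\chi).$$
As $t\downarrow0$, these derivatives tend to $0$ and $R(a)^2K_0$, so $\chi\in C^2[0,\infty)$. Concavity gives $R'(a)\le R(a)/a$, and hence $\chi'(2)\ge a/2$.

For $t\le2$, integrating the bound on $\chi''$ gives $\chi'(t)\le2R(a)^2\ell(\chi(t))$. For $t\ge2$, we have $\chi'(t)\le a\le2\chi'(2)\le4R(a)^2\ell(\chi(t))$. By the chain rule, $\Phi_a=\chi\circ\psi$ has all the stated properties. ∎

#### Step 2: The function

Set
$$B=1000q,\quad m=6kB,\quad X=\frac{D}{230\sqrt m},\quad H=\frac{\ell(s)X^2}{32s},\quad\mu=\frac Hm,\quad\kappa=\frac1m,\quad\sigma=\kappa^2.$$
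Then $H$ is an absolute multiple of $M/(qk)$. For $C$ large enough, (1) gives
$$X\ge15R(s),\qquad\mu\ge6000,\qquad\mu^q\ge m.\tag{3}$$

Let $n_1,n_2,n_3\in\mathbb R^2$ be unit vectors with pairwise inner products $-\frac12$. For $v\in\mathbb R^2$, define
$$p_1(v)=\langle n_1,v\rangle,\qquad p_2(v)=\langle n_2,v\rangle,\qquad p_3(v)=\langle n_3,v\rangle-33H.$$
We use repeatedly that
$$p_1+p_2+p_3=-33H,\qquad\max_\nu\langle n_\nu,v\rangle\ge\|v\|/2,\qquad\sum_\nu n_\nu n_\nu^\top=\tfrac32I.$$
The wall potential is $W(v)=\sum_\nu\omega(p_\nu(v))$, where $\omega(t)=\int_0^t\psi_{2\sigma}$. It is convex and nonnegative, with $\|\nabla^2W\|\le\frac32$, and $\omega'(t)\ge t-\sigma$. At the *loaded position* $v^\circ=2\sigma n_1$, we have $\nabla W(v^\circ)=\sigma n_1$.

The variable is $x=(y,(v_e)_e)$. Here $y=(y_0,\dots,y_{m+1})$, and there is one spring $v_e\in\mathbb R^2$ for each $e=(j,i)\in\{1,\dots,6k\}\times\{0,1\}$. So there are $12k\le m$ springs. Their release levels are
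$$b_{(j,i)}=202H-jB\mu+i\kappa\in[201H,202H].$$
Write $Y=\max_iy_i$, and define
$$
\begin{aligned}
P(y)&=S_\mu(y),\\
Q(x)&=S_H\big(P(y),\ (y_i/2+H)_i,\ (p_\nu(v_e))_{\nu,e}\big),\\
Z_e(x)&=Q(x)-b_e-\kappa\langle n_1,v_e-v^\circ\rangle,\\
G(x)&=\frac Hs\Big[\Phi_s\Big(\frac QH+3\Big)+\Phi_\epsilon\Big(\frac QH+10\Big)\Big]+\sum_e\big[W(v_e)+\kappa\psi_\kappa(Z_e)\big].
\end{aligned}
$$
Every outer function in these compositions is convex and non-decreasing in each argument. So $G$ is convex, and it is also nonnegative and $C^2$. The objective is
$$f(w)=\frac sH\,G(Hw/X).$$
In the coordinates $x=Hw/X$, the initial point has $y_i=202H-i\mu$ and $v_e=v^\circ$ for all $i$ and $e$. GD becomes
$$x_{t+1}=x_t-h_t\nabla G(x_t),\qquad h_t=\eta_t\,\ell(s)/32.$$
Call a step *long* if $h_t>200$, that is, if $\eta_t>6400/\ell(s)$. Otherwise call it *short*.

Suppressing the arguments of $\Phi_s$ and $\Phi_\epsilon$, put
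$$\theta=\frac{\Phi_s'+\Phi_\epsilon'}s+\kappa\sum_e\psi_\kappa'(Z_e)\in[0,3].$$
Then
$$\nabla_yG=\theta\nabla_yQ,\qquad\nabla_{v_e}G=\nabla W(v_e)-\sigma\psi_\kappa'(Z_e)n_1+\theta\nabla_{v_e}Q.\tag{4}$$
We have $\|\nabla Q\|\le1$, and $\nabla_yQ\ge0$ coordinatewise. Where $Q\ge0$, Lemma 3 gives
$$\theta\ge\tfrac12,\qquad f>s+\frac{sQ}{2H}.\tag{5}$$

#### Step 3: Membership in the class

*The region $Q<0$.* Here every $p_\nu(v_e)$ is negative, so $p_1(v_e)>-33H$ and $Z_e\le-201H+34\mu<0$. Thus all terms $W(v_e)$ and $\psi_\kappa(Z_e)$ vanish on this open set. Also $Y<-2H$, so $P\le Y/2$, and $P$ has no weight in $Q$.

*Minimizers and initial data.* Suppose that $Y\le-24H$ and that $v_e=22Hn_3$ for all $e$. Then every argument of $Q$ is at most $-11H$. Hence $Q\le-10H$ and $G=0$, so these points are minimizers and $f^\star=0$. One of them is at distance at most
$$H\sqrt{226^2(m+2)+23^2m}\le230\sqrt m\,H$$
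from $x_0$, which is distance $D$ in the original coordinates. At $x_0$ we have $Q\le203H$, and the sum over $e$ in $G$ is at most $3H$. Therefore $f(w_0)\le(206+213+3)s\le500s$.

*At most two springs have $\psi_\kappa''(Z_e)\ne0$ at any point.* Such a spring has $0<Z_e<\kappa$. Since $p_1(v_e)\le Q$, we get $(1-\kappa)Q\le202H+\kappa$, so $Q\le203H$. Then every $p_\nu(v_e)$ is at most $203H$, which gives $|p_1(v_e)|\le439H$. For $e=(j,i)$, the definition of $Z_e$ now yields
$$|Q-b_{(j,0)}|\le441\mu<B\mu/2.$$
This determines $j$.

*The Hessian bound.* The list of arguments of $Q$ has a Jacobian of squared norm at most $\frac32$. Hence $\|\nabla^2Q\|\le11/H+7/\mu$, and the second term is absent where $Q<0$. We have $\nabla^2f=(sH/X^2)\nabla^2G$, where $sH/X^2=\ell(s)/32$ and
$$\nabla^2G=\frac{\Phi_s''+\Phi_\epsilon''}{sH}\nabla Q\nabla Q^\top+\theta\nabla^2Q+\nabla^2\sum_eW(v_e)+\sum_e\kappa\psi_\kappa''(Z_e)\nabla Z_e\nabla Z_e^\top.$$
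Since $\Phi_s,\Phi_\epsilon\le f$, Lemma 3 bounds each of $\Phi_s',\Phi_s'',\Phi_\epsilon',\Phi_\epsilon''$ by $7R(s)^2\ell(f)$.

Where $Q<0$, this and (3) give
$$\|\nabla^2f\|\le14(1+11)R(s)^2\ell(f)/X^2\le\ell(f).$$
Where $Q\ge0$, the first term of $\nabla^2G$ contributes at most $14R(s)^2\ell(f)/X^2\le\ell(f)/2$ to $\|\nabla^2f\|$. The other three terms have total norm at most
$$3(11/H+7/\mu)+\tfrac32+2\cdot\tfrac32\cdot4\le16.$$
By (5), they contribute at most $\ell(s)/2\le\ell(f)/2$. Hence $(f,w_0)\in\mathcal F(D,500s)$.

*A gradient bound.* Given $x$ with $Q\ge0$, consider the minimizer with coordinates $\min\{y_i,-24H\}$ and $22Hn_3$. Each $y_i$ differs from it by at most $Q+24H$, and each $v_e$ by at most $2(Q+11H)$. In the original coordinates, the distance is therefore at most $48\sqrt m\,X(Q+H)/H\le D(Q+H)/(4H)$. Convexity and (5) give
$$\|\nabla f\|\ge2s/D\qquad\text{wherever }Q\ge0.\tag{6}$$

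#### Step 4: The effect of one step

A subscript $t$ on $Y$ or $P$ denotes its value at $x_t$. By (4), every coordinate of $y$ is non-increasing in time. Let $\tau\le\infty$ be the first time with $Y_\tau<201H$.

**(i)** *Always $Y_t-Y_{t+1}\le3h_t$. For $t<\tau$, also $Y_t-Y_{t+1}\le2\mu$.*

The first bound follows from (4). At every time up to $t<\tau$, the arguments $y_i/2+H$ have no weight, so $\nabla_yQ$ is a multiple of $\nabla P$. By Lemma 2, a coordinate with initial value at most $Y_t-\mu$ has not moved by time $t+1$. Some initial value lies in $(Y_t-2\mu,Y_t-\mu]$, which proves the second bound.

The next three facts hold at all times $t<\tau$, when $201H\le P_t\le203H$. They follow from Lemma 2 and (4).

**(ii)** *If $\|v_e\|<200H$, then $\nabla_{v_e}Q=0$. If this holds for all $e$, then $Q=P$ and $\nabla_yQ=\nabla P$.*

**(iii)** *If $\|v_e\|\ge500H$ for some $e$, then $y$ does not move.* Indeed, some $p_\nu(v_e)$ is then at least $217H$.

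**(iv)** *Suppose $v_e=v^\circ$. If $Q\ge b_e+\kappa$, then $v_e$ does not move. If $Q\le b_e$, then it moves to $-(h_t-2)\sigma n_1$.*

Call $v\in\mathbb R^2$ *unstable* if $\|v\|\ge200H$, or if
$$\|v\|\ge100\sigma\quad\text{and}\quad\big\|v/\|v\|+n_\nu\big\|\le\tfrac1{10}\ \text{ for some }\nu\in\{1,2\}.$$
In the second case of (iv), a long step makes the spring unstable.

**Lemma 4.** *Suppose that a spring is unstable at time $t<\tau$ and that step $t$ is long. Then the spring is unstable at time $t+1$, and its norm grows by a factor of at least $h_t/10$.*

*Proof.* By (4), the update is $v'=v-h_t(\nabla W(v)+\zeta)$ with $\|\zeta\|\le4$. If $\|v\|<200H$, then (ii) improves this to $\|\zeta\|\le\sigma$. In both cases $\|\zeta\|\le\|v\|/100$.

If $\|v\|\ge200H$, then $\max_\nu p_\nu(v)\ge\|v\|/2-33H\ge0.33\|v\|$. Otherwise, by the symmetry of $W$, we may assume that $v/\|v\|$ is within $\frac1{10}$ of $-n_1$, and then $p_2(v)\ge0.4\|v\|$. In both cases,
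$$\gamma:=\max_\nu\omega'(p_\nu(v))\ge0.32\|v\|.$$
At most two of the $p_\nu(v)$ are positive. Taking the inner product of $\nabla W(v)$ with the maximizing $n_\nu$ gives $\|\nabla W(v)\|\ge\gamma/2$. Thus
$$\|v'\|\ge(0.15h_t-1)\|v\|\ge h_t\|v\|/10.$$

If $\|v\|\ge10H$, then $\|v'\|\ge200H$, so $v'$ is unstable. Otherwise $p_1(v)$ and $p_3(v)$ are negative, so $\nabla W(v)=\gamma n_2$. Then
$$v'=-h_t\gamma(n_2+\zeta'),\qquad\|\zeta'\|\le\frac{1/100+1/200}{0.32}<\frac1{20}.$$
The direction of $v'$ is within $2\|\zeta'\|\le\frac1{10}$ of $-n_2$, so $v'$ is again unstable. ∎

#### Step 5: The effect of a run of long steps

**Lemma 5.** *Let $t_1<t_2\le\tau$ be integers, and suppose that steps $t_1,\dots,t_2-1$ are all long. Then $Y_{t_1}-Y_{t_2}\le3B\mu$.*

*Proof.* Suppose not. Choose the integer $j$ for which $b=202H-jB\mu$ lies in $(Y_{t_1}-2B\mu,\,Y_{t_1}-B\mu]$. Then
$$Y_{t_2}<b-B\mu.\tag{7}$$
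Since $Y_{t_1}\le202H$, and $Y_{t_2}\ge201H-2\mu$ by (i), we have $1\le j\le6k$. So $b=b_{(j,0)}$.

Let $t$ be the first time with $P_t<b+2\kappa$. Then $t_1<t\le t_2$ and $Y_{t-1}\ge b-\mu/2$. By (i) and (7), it follows that $t+2<t_2$ and
$$Y_{t+2}\ge b-7\mu.\tag{8}$$
Before time $t$ we have $Q\ge P\ge b+2\kappa$. By (iv), both springs $(j,0)$ and $(j,1)$ are still at $v^\circ$ at time $t$.

*Some spring is unstable at time $t+2$.* By Lemma 4, we may assume that no spring is unstable at time $t$ or $t+1$. By (ii), $Q=P$ at both times. If $P_t\le b+\kappa$, then (iv) would make spring $(j,1)$ unstable at time $t+1$. So $P_t>b+\kappa$, and spring $(j,0)$ is still at $v^\circ$ at time $t+1$.

Let $y$ denote the value at time $t$. Step $t$ replaces it by $y-h_t\theta\nabla P(y)$, where $h_t\theta\ge100$ by (5). The function $P$ is coordinatewise non-decreasing and $(7/\mu)$-smooth, and $\|\nabla P\|^2\ge1/(m+2)$. Therefore
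$$P_{t+1}\le P\big(y-100\nabla P(y)\big)\le P_t-50\|\nabla P(y)\|^2\le P_t-2\kappa<b.$$
By (iv), spring $(j,0)$ is unstable at time $t+2$.

*This spring stops the descent.* By Lemma 4, it stays unstable through time $t_2$. If its norm is at least $500H$ at all times in $[t+2,t_2-1]$, then (iii) and (8) contradict (7). Otherwise, let $t_3$ be the last time in this interval at which its norm is below $500H$. Lemma 4 and (3) give
$$\prod_{r=t+2}^{t_3-1}\frac{h_r}{10}\le\frac{500H}{100\sigma}=5\mu m^3\le\mu^{5q}.$$
Since $h_r/10\ge\sqrt{h_r}$, we get $\sum_r\log h_r\le10q\log\mu$. Also $\min\{h,\mu\}\le\mu\log h/\log\mu$ for $h\ge3$, because $h/\log h$ is increasing there. By (i),
$$Y_{t+2}-Y_{t_3}\le3\sum_{r=t+2}^{t_3-1}\min\{h_r,\mu\}\le30q\mu.$$
Step $t_3$ lowers $Y$ by at most $2\mu$, and by (iii) the later steps of the run do not move $y$. With (8), this gives $Y_{t_2}\ge b-(30q+9)\mu$, which contradicts (7). ∎

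#### Step 6: Counting steps

*Part (a).* By (5) and (6), the claimed inequalities hold at every $t<\tau$. Suppose that $\tau<\infty$, so that $Y_0-Y_\tau>H$. The long steps before $\tau$ form at most $k$ runs. By Lemma 5, together they lower $Y$ by at most $3kB\mu=H/2$. By (i), each short step lowers $Y$ by at most $600$. Hence $\tau>H/1200$.

*Part (b).* If $Y\ge-16H$, then $Q\ge-7H$ and $f\ge\Phi_\epsilon(3)>\epsilon$. So we may assume that $Y$ eventually falls below $-16H$, and in particular that $\tau<\infty$. By Lemma 5, some step before $\tau$ is short. Since the schedule is non-increasing, all steps from $\tau-1$ onward are short. At the first time with $Y\le-12H$, we therefore still have $Y\ge-13H$.

Now consider any point with $Y\le-12H$. Then $P\le Y/2$, so $P$ has no weight. If $\nabla_yQ\ne0$, some argument $y_i/2+H$ has positive weight. In that case every argument of $Q$ is below $Y/2+2H\le-4H$, so $Q<-3H$. Only $\Phi_\epsilon$ then contributes to $\theta$, which gives $\theta\le\epsilon/s$.

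Thus each further step lowers $Y$ by at most $200\epsilon/s$. More than $3Hs/(200\epsilon)$ steps are needed to bring $Y$ below $-16H$.

Since $H$ is an absolute multiple of $M/(qk)$, both parts follow. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Take $k=q=1$. If $D\ge CR(s)$, then Lemma 1 gives $M\ge2C^2$, so both conditions in (1) hold. Note also that $\ell(\Delta/500)\ge500^{-\rho}\ell(\Delta)$.

For Theorem 2, apply Theorem 1(a) once with $s=\epsilon$ and once with $s=\Delta/500$. This gives
$$\mathcal T_1=\Omega\big(D^2\max\{\ell(\epsilon)/\epsilon,\ \ell(\Delta)/\Delta\}\big),$$
which is the stated order. Theorem 1(b) with $s=\Delta/500$ gives $\mathcal T_\downarrow=\Omega(\ell(\Delta)D^2/\epsilon)$. Proposition 1 supplies both upper bounds. Applying its warmup bound to the instance with $s=\Delta/500$ proves the last assertion.

For Corollary 1, apply Theorem 1(a) with $\epsilon=s=\Delta/500$ and $D=s/\delta$. The assumption on $\delta$, with $c$ small enough, ensures $D\ge CR(s)$. The gradient norm then exceeds $\delta$ for $\Omega(\ell(s)s/\delta^2)$ steps. ∎

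## C Proofs for Section 5

### C.1 Proof of Theorem 3

(a) Use $\Lambda(u)\ge K_0u$ for $u\le\Delta_*$, and $\Lambda(u)\ge K_\rho u^{\rho+1}/(\rho+1)$ for $u\ge\Delta_*$. Since $\rho>1$, integration gives
$$\sup_sR(s)\le C_\rho\sqrt{\Delta_*/K_0}.$$
Take $q=1$ and $s=\Delta/500$. If $k\le c_\rho k_*$, the first condition in (1) holds for every $\Delta$. The second holds for large $\Delta$, because $M\ge K_\rho D^2s^{\rho-1}$. Theorem 1(a) gives the claim.

(b) Put $r=R(\Delta_*)$. Lemma 1 gives $r^2\ge\Delta_*/K_0$. While $\Delta_t>\Delta_*$, use $\eta_t=r/\|\nabla f(w_t)\|$, and let $u_t$ be the unit vector along the gradient. By Lemma 1,
$$f(w^\star+ru_t)-f^\star\le\Delta_*<\Delta_t.$$
Convexity then gives $\langle u_t,w_t-w^\star\rangle\ge r$. So each such step lowers $\|w_t-w^\star\|^2$ by at least $r^2$, and there are at most $k_*$ of them.

Afterwards, use the constant rate $1/(4K_0)=1/(2\ell(\Delta_*))$. By (2), at most $4K_0D^2/\epsilon$ further steps are needed. The schedule has at most $k_*+1$ cycles, and $k_*\le K_0D^2/\epsilon$. ∎

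### C.2 Proof of Theorem 4

*Lower bound.* Here $\ell\equiv L$ and $R(s)^2=2s/L$. Let $q=\lceil1/\alpha\rceil\le2/\alpha$. Choose $\epsilon=s$ so that $M=LD^2/s=C'q^2kT$, where $C'$ is a large absolute constant. The first condition in (1) reads $M\ge2C^2qk$, and it holds. The second holds because
$$(qk)^{1+1/q}\le2qk^{1+\alpha}\le2qT.$$
Also $cM/(qk)\ge T$. Theorem 1(a) gives $\min_{t\le T}\Delta_t>s=LD^2/(C'q^2kT)$.

*Upper bound.* Normalize $L=1$ and write $g_t=\nabla f(w_t)$. Following [8], call a schedule of length $n$ and sum $A$ *primitive* if, for every convex $1$-smooth function with a minimizer $w^\star$ and every starting point,
$$A\Delta_n+\tfrac{A(A+1)}2\|g_n\|^2+\tfrac12\|w_n-w^\star\|^2\le\tfrac12\|w_0-w^\star\|^2+\sum_{t<n}\eta_t\big(\Delta_t-\langle g_t,w_t-w^\star\rangle+\tfrac12\|g_t\|^2\big).$$
Each summand on the right is nonpositive, and $\Delta_n\le\frac12\|w_n-w^\star\|^2$. So a primitive schedule has $\Delta_n\le D^2/(2(A+1))$.

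We use the following case of the concatenation theorem of [8], which is restated and proved in [9, Lemma 3]: *two copies of a primitive schedule of sum $A$, with the step $\sqrt2(A+1)-A$ between them, form a primitive schedule.* This operation doubles $n+1$ and multiplies $A+1$ by $1+\sqrt2$.

For $n$ unit steps, the defining inequality reduces to
$$\sum_{t<n}(\Delta_t-\Delta_n)\ge\tfrac{n(n+1)}2\|g_n\|^2.$$
This holds, because cocoercivity gives $\Delta_t-\Delta_{t+1}\ge\frac12(\|g_t\|^2+\|g_{t+1}\|^2)$ and $\|g_{t+1}\|\le\|g_t\|$. So any block of unit steps is primitive.

Let $j=\lfloor\log_2k\rfloor$. Start from $\lfloor(T+1)/2^j\rfloor-1$ unit steps, apply the operation $j$ times, and pad with zeros. The primitive part has length at most $T$, and only $2^j-1$ of its steps exceed $1$. Hence the schedule lies in $\mathcal C_k$. Finally,
$$A+1\ge2^{j\beta}(T+1)/2\ge k^\beta T/4,$$
which gives the stated error bound. ∎
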